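# A short proof of Δ-convergence of a modified proximal point algorithm for demiclosed demicontractive mappings in Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Zhu, Chang, Liu and Li introduced an algorithm in Hadamard spaces that seeks a common minimizer of finitely many proper convex lower semi-continuous functions which is also fixed by finitely many demiclosed demicontractive mappings. Their main theorem gives Δ-convergence when such a point exists, the mappings are sufficiently relaxed, and the averaging weights stay away from 0 and 1. We give a short proof of the full theorem from the CAT(0) inequality and completeness. Three inequalities, read forwards through one step of the algorithm, give Fejér monotonicity. Read backwards, they give all the asymptotic regularity that is needed.

*Mathematics Subject Classification:* 47H09, 47H10, 90C25.

*Keywords:* Hadamard space, proximal point algorithm, demicontractive mapping, asymptotic center, Δ-convergence.

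## 1. Introduction

Let $C$ be a nonempty closed convex subset of a Hadamard space $(X,d)$, and let $g:C\to(-\infty,+\infty]$ be proper, convex and lower semi-continuous. The proximal point algorithm looks for a minimizer of $g$ by iterating the resolvent

$$J_\lambda^g x=\operatorname*{argmin}_{y\in C}\Big[g(y)+\frac1{2\lambda}d^2(y,x)\Big],\qquad \lambda>0. \tag{1.1}$$

In Hilbert spaces the method goes back to Martinet [14] and Rockafellar [15]. In 2013, Bačák [2] proved its Δ-convergence in Hadamard spaces when $g$ has a minimizer.

In 2020, Chang, Wang, Wang and Zhao [7] combined finitely many resolvents with two demicontractive mappings. Tang, Zhu, Chang, Liu and Li [17] then treated functions $g_1,\dots,g_l$ and demicontractive mappings $T_1,\dots,T_m,S$ by the scheme

$$\begin{cases}u_n=J_l\cdots J_1x_n,\\ y_n=\beta_{n,0}u_n\oplus\beta_{n,1}G_1u_n\oplus\cdots\oplus\beta_{n,m}G_mu_n,\\ x_{n+1}=(1-\alpha_n)u_n\oplus\alpha_nKy_n.\end{cases} \tag{1.2}$$

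Here $J_j=J_\lambda^{g_j}$, and $G_i$ and $K$ are relaxations of $T_i$ and $S$. Their proof of Δ-convergence [17, Theorem 3.1] makes separate estimates for Fejér monotonicity, for the resolvents and for the averages. It also uses firm nonexpansiveness of resolvents, the demiclosedness principle for nonexpansive mappings, an inequality for convex combinations of many points, and the identity $Fix(J_l\cdots J_1)=\bigcap_jFix(J_j)$.

The closest alternative we know is the theory of strongly quasinonexpansive mappings, which grew out of the work of Bruck and Reich [6]. For compositions and convex combinations in geodesic spaces, see [1], [4], [18]. Khatibzadeh and Mohebbi [11, Theorem 2.1] give a brief convergence proof for any strongly quasinonexpansive, demiclosed sequence of mappings, citing Δ-compactness and an Opial lemma. For (1.2), the work then lies in verifying their two hypotheses. For a single resolvent, their verification uses the Cauchy–Schwarz inequality for quasilinearization and Δ-lower semi-continuity [11, Lemma 3.11]. Moreover, $G_i$ and $K$ need not themselves be strongly quasinonexpansive: $Kx=-x$ on $\mathbb R$ is allowed.

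The purpose of this paper is to prove [17, Theorem 3.1] without the four auxiliary facts used there, and without a calculus of mappings, quasilinearization or Δ-lower semi-continuity. There are two simplifications.

- We follow one scalar quantity through the operations that make up a step. It is nonnegative throughout the step and tends to zero at its end, which forces all the residuals to zero at once.
- We apply the resolvent inequality a second time, at a Δ-cluster point $p$. This gives $J_jp=p$ directly, and so shows both that $p\in C$ and that $p$ minimizes $g_j$.

The ingredients are classical, and our contribution is the shorter route. Deducing small residuals from a small loss of distance is the mechanism of [6] and of Schu's lemma [16]. Keeping the function value in the resolvent estimate follows Bačák [2]. Comparing an asymptotic center with its image is Edelstein's method [9], and our last step is the Opial-type argument of Dhompongsa and Panyanak [8]. The two standard lemmas we need are proved in Section 2, so no proof below depends on a cited result.

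## 2. Preliminaries

A *Hadamard space* is a complete uniquely geodesic metric space in which

$$d^2((1-t)v\oplus tw,z)\le(1-t)d^2(v,z)+td^2(w,z)-t(1-t)d^2(v,w) \tag{2.1}$$

for all $v,w,z$ and $t\in[0,1]$. Here $(1-t)v\oplus tw$ is the point of the segment $[v,w]$ at distance $t\,d(v,w)$ from $v$.

A combination $\beta_0v_0\oplus\cdots\oplus\beta_mv_m$, with positive weights of sum 1, is formed by $m$ two-point averages. Each replaces two weighted points $(\beta,v)$, $(\beta',v')$ by the point $\frac{\beta}{\beta+\beta'}v\oplus\frac{\beta'}{\beta+\beta'}v'$ with weight $\beta+\beta'$. The result may depend on the order and bracketing. We fix these once and for all, in any way; barycenters are treated in Remark 3.2. If every $\beta_i\ge a$, then both coefficients of each average are at least $a$, because $\beta+\beta'\le1$.

**Lemma 2.1.** (cf. [3, Proposition 2.2.17]) *Let $D\subset X$ be closed and convex. Let $F:D\to(-\infty,+\infty]$ be proper, lower semi-continuous and bounded below, with*

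$$F((1-t)v\oplus tw)\le(1-t)F(v)+tF(w)-t(1-t)d^2(v,w) \tag{2.2}$$

*for $v,w\in D$ and $0<t<1$. Then $F$ has a unique minimizer $z$, and*

$$F(z)+d^2(z,w)\le F(w),\qquad w\in D. \tag{2.3}$$

*Proof.* Taking $t=\frac12$ gives $d^2(v,w)\le2F(v)+2F(w)-4\inf F$. Hence a minimizing sequence is Cauchy, and its limit $z$ is a minimizer. Put $v=z$ in (2.2) and bound the left side below by $F(z)$. This yields $F(z)+(1-t)d^2(z,w)\le F(w)$. Letting $t\to0$ proves (2.3), and uniqueness follows. □

We apply this lemma to resolvents and to asymptotic centers.

**Resolvents.** By (2.1), the function $2\lambda g+d^2(\cdot,x)$ satisfies (2.2) on $C$. So if $g$ is bounded below, (1.1) defines a mapping $J=J_\lambda^g$ from the whole of $X$ into $C$, and

$$2\lambda g(Jx)+d^2(x,Jx)+d^2(Jx,w)\le2\lambda g(w)+d^2(x,w),\qquad x\in X,\ w\in C. \tag{2.4}$$

The fixed points of $J$ are exactly the minimizers of $g$, even if no lower bound on $g$ is assumed. Indeed, if $p$ minimizes $2\lambda g+d^2(\cdot,p)$, then (2.3) applies to this function and reads $g(p)\le g(w)$. The converse is immediate.

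**Asymptotic centers.** For a bounded sequence $\{x_n\}$ and an infinite set $N\subset\mathbb N$, put

$$\varphi_N(w)=\limsup_{n\in N,\ n\to\infty}d^2(x_n,w),\qquad w\in X.$$

This function is continuous, since its square root is 1-Lipschitz, and it satisfies (2.2). Its unique minimizer $c_N$ is the *asymptotic center* of $\{x_n\}_{n\in N}$. The sequence *Δ-converges to $p$ along $N$* if $c_L=p$ for all infinite $L\subset N$. For $N=\mathbb N$ we say simply that it Δ-converges to $p$.

We call two sequences *equivalent*, and write $v_n\sim w_n$, if $d(v_n,w_n)\to0$. Equivalent bounded sequences have the same functions $\varphi_N$, and therefore the same Δ-limits along every $N$.

The next lemma is the regular subsequence argument of Goebel [10] and Lim [13]; see also [12].

**Lemma 2.2.** *If $\{x_n\}$ is bounded, every infinite $N\subset\mathbb N$ contains an infinite set $M$ along which $\{x_n\}$ Δ-converges.*

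*Proof.* Write $\rho_L=\min\varphi_L$ and $N_0=N$. For $s\ge1$, choose an infinite $N_s\subset N_{s-1}$ such that $\rho_{N_s}\le\rho_L+1/s$ for all infinite $L\subset N_{s-1}$. Let $M=\{n_1<n_2<\cdots\}$ with $n_s\in N_s$. Each $M\setminus N_s$ is finite, so for infinite $L\subset M$ and all $s$,

$$\varphi_L(c_M)\le\rho_M\le\rho_{N_s}\le\rho_{L\cap N_{s-1}}+1/s=\rho_L+1/s.$$

Hence $c_M$ minimizes $\varphi_L$, that is, $c_L=c_M$. □

Finally, $T:C\to C$ is *$k$-demicontractive*, where $0\le k<1$, if $Fix(T)\ne\emptyset$ and

$$d^2(Tv,q)\le d^2(v,q)+k\,d^2(v,Tv),\qquad v\in C,\ q\in Fix(T). \tag{2.5}$$

It is *demiclosed at zero* if $Tp=p$ whenever a bounded sequence $\{v_n\}\subset C$ Δ-converges to $p\in C$ and $v_n\sim Tv_n$.

## 3. Main results

The standing hypotheses are those of [17], except that we also allow the functions to take the value $+\infty$.

1. $C$ is a nonempty closed convex subset of a Hadamard space $X$.
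2. The functions $g_1,\dots,g_l:C\to(-\infty,+\infty]$ are proper, convex and lower semi-continuous, $\lambda>0$, and $J_j=J_\lambda^{g_j}$.
3. The mappings $T_1,\dots,T_m,S:C\to C$ are demiclosed at zero and demicontractive, with constants $k_1,\dots,k_m,k\le\delta<1$. We set
$$G_iv=\delta v\oplus(1-\delta)T_iv,\qquad Kv=\delta v\oplus(1-\delta)Sv.$$
4. All the numbers $\alpha_n,\beta_{n,0},\dots,\beta_{n,m}$ lie in an interval $[a,b]\subset(0,1)$, and $\sum_{i=0}^m\beta_{n,i}=1$.

The solution set is

$$\Gamma=Fix(S)\cap\bigcap_{i=1}^mFix(T_i)\cap\bigcap_{j=1}^l\operatorname*{argmin}_Cg_j .$$

Since $Fix(J_j)=\operatorname{argmin}_Cg_j$, this is the set $\Gamma$ of [17].

**Theorem 3.1.** ([17, Theorem 3.1]) *Assume (1)–(4) and $\Gamma\neq\emptyset$. For every $x_0\in C$, the sequence $\{x_n\}$ given by (1.2) Δ-converges to a point of $\Gamma$.*

*Proof.* **(I) Three inequalities.** Subtracting constants, we may assume that $\min g_j=0$ for each $j$. Fix any $q\in\Gamma$ and put

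$$e_n(v)=d^2(x_n,q)-d^2(v,q).$$

For $v,w\in C$ and $t\in[0,1]$,

$$e_n((1-t)v\oplus tw)\ge(1-t)e_n(v)+te_n(w)+t(1-t)d^2(v,w), \tag{3.1}$$

$$e_n(J_jv)\ge e_n(v)+d^2(v,J_jv)+2\lambda g_j(J_jv), \tag{3.2}$$

$$e_n(G_iv)\ge e_n(v),\qquad e_n(Kv)\ge e_n(v). \tag{3.3}$$

Indeed, (3.1) is (2.1), and (3.2) is (2.4) with $w=q$. The last line is the usual relaxation estimate (cf. [5], [7]): by (2.1) and (2.5),

$$d^2(Kv,q)\le d^2(v,q)-(1-\delta)(\delta-k)d^2(v,Sv)\le d^2(v,q),$$

and likewise for $G_i$.

**(II) One step, forwards and backwards.** The point $x_{n+1}$ is obtained from $x_n$ by a fixed finite list of operations: the resolvents, the mappings $G_i$, the $m$ averages forming $y_n$, the mapping $K$, and a final average. To each operation we attach the corresponding inequality among (3.1)–(3.3). In each of the $m+1$ averages, both $t$ and $1-t$ are at least $\min\{a,1-b\}>0$.

Read the list forwards. Since $e_n(x_n)=0$, the inequalities give $e_n\ge0$ at every input and output. Thus *every term on their right sides is nonnegative*. Also $e_n(x_{n+1})\ge0$, so $\{d(x_n,q)\}$ is nonincreasing. Consequently $\{x_n\}$ is bounded and $e_n(x_{n+1})\to0$.

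Now read the list backwards. If $e_n$ tends to zero at the output of an operation, then every term on the right side of its inequality tends to zero. In particular, $e_n$ tends to zero at its inputs. Every output other than $x_{n+1}$ is an input of a later operation, so by downward induction this applies to all the operations.

Put $z_n^0=x_n$ and $z_n^j=J_jz_n^{j-1}$. The last two terms of (3.2) give $z_n^{j-1}\sim z_n^j$ and $g_j(z_n^j)\to0$. The last term of (3.1) shows that the two inputs of each average are equivalent to each other, and hence to its output. Therefore, for $1\le i\le m$ and $1\le j\le l$,

$$x_n\sim z_n^j\sim u_n\sim G_iu_n\sim y_n\sim Ky_n,\qquad g_j(z_n^j)\to0. \tag{3.4}$$

**(III) Every Δ-cluster point lies in $\Gamma$.** Suppose that $\{x_n\}$ Δ-converges to $p\in X$ along $M$. Inequality (2.4) with $x=p$ and $w=z_n^j$ gives

$$d^2(J_jp,z_n^j)\le d^2(p,z_n^j)+2\lambda g_j(z_n^j).$$

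By (3.4), $\varphi_M(J_jp)\le\varphi_M(p)$. As $p$ is the only minimizer of $\varphi_M$, we get $J_jp=p$. Thus $p\in C$, and $p$ minimizes each $g_j$.

Again by (3.4), both $\{u_n\}$ and $\{y_n\}$ Δ-converge to $p$ along $M$, and

$$d(u_n,T_iu_n)=\frac{d(u_n,G_iu_n)}{1-\delta}\to0,\qquad d(y_n,Sy_n)=\frac{d(y_n,Ky_n)}{1-\delta}\to0. \tag{3.5}$$

Demiclosedness gives $T_ip=p$ and $Sp=p$. Hence $p\in\Gamma$.

**(IV) Conclusion.** Let $N\subset\mathbb N$ be infinite. By Lemma 2.2 and (III), there is an infinite $M\subset N$ with $p=c_M\in\Gamma$. By (II) with $q=p$, the whole sequence $\{d(x_n,p)\}$ converges. So whenever $M\subset L\subset\mathbb N$,

$$\varphi_L(p)=\varphi_M(p)\le\varphi_M(w)\le\varphi_L(w),\qquad w\in X.$$

Taking $L=N$ and $L=\mathbb N$ gives $c_N=p=c_{\mathbb N}$. Since $N$ was arbitrary, $\{x_n\}$ Δ-converges to $c_{\mathbb N}\in\Gamma$. □

**Remark 3.2.** The same proof gives two variants of Theorem 3.1.

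(a) One may define $\beta_0v_0\oplus\cdots\oplus\beta_mv_m$ as the barycenter, that is, the minimizer $y$ of $F=\sum_i\beta_id^2(\cdot,v_i)$ on $X$. If all $v_i\in C$, then (2.4) with $g=0$ gives $F(Jy)\le F(y)$, so $y=Jy\in C$. Inequality (2.3) with $w=q$ becomes

$$e_n(y)\ge\sum_{i=0}^m\beta_i\big[e_n(v_i)+d^2(v_i,y)\big].$$

In (II), this one inequality replaces the $m$ uses of (3.1) that form $y_n$.

(b) The $j$-th resolvent in step $n$ may use any parameter $\lambda_{n,j}\ge\lambda$. Inequality (3.2) remains true for that resolvent because $g_j\ge0$. In (III), one still applies to $p$ the resolvent with the fixed parameter $\lambda$.

**Remark 3.3.** Working with two-point averages avoids the inequality

$$d^2\Big(\bigoplus_i\beta_iv_i,z\Big)\le\sum_i\beta_id^2(v_i,z)-\sum_{i\ne j}\beta_i\beta_jd^2(v_i,v_j)$$

stated in [17, Lemma 2.3]. In this form it is false, even if each pair is counted only once. Glue three unit segments at a common endpoint $z$, and give their free endpoints weight $\frac13$ each. The right side is then at most $1-\frac43<0$. The proof in [17] keeps only one subtracted term at a time, and the example does not contradict that use.

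## 4. Strong convergence theorems in Hadamard spaces

The two strong convergence theorems of [17] follow quickly. Let $x^*=c_{\mathbb N}\in\Gamma$ be the Δ-limit in Theorem 3.1. A mapping $T:C\to C$ is *demi-compact* if every bounded sequence $\{v_n\}\subset C$ with $v_n\sim Tv_n$ has a convergent subsequence.

**Theorem 4.1.** ([17, Theorem 4.1]) *Under the hypotheses of Theorem 3.1, suppose that one of $T_1,\dots,T_m,S$ is demi-compact. Then $d(x_n,x^*)\to0$.*

*Proof.* By (3.5), either $\{u_n\}$ or $\{y_n\}$ converges to some point $p$ along an infinite set $N$. By (3.4), so does $\{x_n\}$. Then $\varphi_N(p)=0$, and hence $p=c_N=x^*$. The nonincreasing sequence $\{d(x_n,x^*)\}$ therefore tends to zero. □

**Theorem 4.2.** ([17, Theorem 4.2]) *Under the hypotheses of Theorem 3.1, suppose that*

$$f(d(x,\Gamma))\le d(x,J_l\cdots J_1x),\qquad x\in C,$$

*where $f:[0,\infty)\to[0,\infty)$ is nondecreasing and vanishes exactly at $0$. Then $d(x_n,x^*)\to0$.*

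*Proof.* By (3.4), $f(d(x_n,\Gamma))\le d(x_n,u_n)\to0$, so $d(x_n,\Gamma)\to0$. For every $q\in\Gamma$ and every $n$, the monotonicity in (II) gives

$$\varphi_{\mathbb N}(x^*)\le\varphi_{\mathbb N}(q)\le d^2(x_n,q).$$

Taking the infimum over $q$ and letting $n\to\infty$, we obtain $\varphi_{\mathbb N}(x^*)=0$. □
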